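# Exact Counting in Constant T-Depth and the Limits of Stabilizer-Based Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifiers for quantum error correcting programs turn Hoare triples with stabilizer assertions into solver queries, but rely on heuristics for non-Clifford gates. We ask how many layers of such gates a complete reduction can handle, for measurement-free programs with arbitrary Clifford circuits between the layers. With two layers of $T$ gates, validity is in coNP, however many gates the layers contain. With a sufficiently large absolute constant number of layers, it is $\mathsf{C_=P}$-complete, as it is for unrestricted Clifford+$T$ circuits. A polynomial-time reduction to SAT would then collapse the polynomial hierarchy. For layers of diagonal gates of large constant arity, with eighth roots of unity as entries, the transition lies exactly between one layer and two.

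The hardness rests on a circuit construction. The $n$-controlled Toffoli gate and every function in $\mathsf{TC}^0$ have exact Clifford+$T$ circuits of **polynomial size and constant $T$-depth**, using clean ancillas but no measurements or supplied catalysts.

## 1 Introduction

A fault-tolerant quantum subroutine consists mostly of Clifford gates. Its non-Clifford gates may be numerous, but they tend to come in a few parallel layers, such as a transversal gate or a round of coherent errors. This structure makes stabilizer assertions attractive for program verification [1, 2, 3].

Huang et al. [1] built a program logic on such assertions and reduced its verification conditions to SMT queries when the errors are Pauli operators. For $T$ errors they give a heuristic, which assumes that the number of errors is below the code distance. They leave open whether the resulting assertions can be processed efficiently.

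Exact verification of unrestricted circuits is known to be very hard [4]. The natural hope is therefore a complete, efficient reduction for every *fixed number of layers*. We show that such a reduction exists for two $T$ layers, and that it fails at a constant number unless the polynomial hierarchy collapses.

**Technical challenge.** The two directions face different obstacles.

- *Turning a counting condition into a stabilizer assertion.* Amplitudes are hard to compute after one $T$ layer [5]. A stabilizer postcondition, however, only says that a Pauli measurement has a certain outcome. To isolate one amplitude, we need an exact AND of many qubits. Approximation does not suffice, because any error can invalidate the triple.
- *Certifying failure without expansion.* One $T$ layer can turn a Pauli operator into a sum of exponentially many. After two layers, even a Pauli expectation is GapP-hard to compute [5].

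**Contributions.** Table 1 summarizes the verification results.

- *Exact counting in constant $T$-depth* (Section 4). We construct exact polynomial-size circuits of constant $T$-depth for unbounded Toffoli and Hamming-weight gates, and hence for $\mathsf{TC}^0$. As a consequence, single-qubit gates can be $\varepsilon$-approximated in constant $T$-depth and size $\operatorname{polylog}(1/\varepsilon)$, using only clean ancillas.
- *Hardness of shallow verification* (Section 5.1). Constant $T$-depth already attains the complexity of unrestricted circuits, under deterministic polynomial-time reductions.
- *A complete reduction for two $T$ layers* (Section 5.2). We give short certificates of invalidity, with no bound on the number of $T$ gates or errors.

*Table 1. Validity of stabilizer triples for measurement-free programs. Here $k_0$ and $t_0$ are absolute constants.*

| Non-Clifford layers | No classical variables | Boolean variables |
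|---|---|---|
| One phase layer of fixed degree | in P | coNP-complete |
| Two $T$ layers | in coNP | coNP-complete |
| One phase layer of degree $k_0$, then one $T$ layer | $\mathsf{C_=P}$-complete | $\mathsf{C_=P}$-complete |
| $t_0$ or more $T$ layers | $\mathsf{C_=P}$-complete | $\mathsf{C_=P}$-complete |

**Comparison to existing works.** The closest work is by Folkertsma and Speelman [6]. They compile Clifford+$T$ circuits of depth $D$ exactly into constant $T$-depth and width $\operatorname{poly}(n)2^{O(D^2)}$. They also collapse every constant $T$-depth to an absolute constant at polynomial cost. For the $n$-controlled Toffoli gate, their results give an exact circuit of width $n^{O(\log n)}$, or a polynomial-width circuit with inverse-polynomial error. The former would give our constant-$T$-depth hardness only under quasi-polynomial reductions.

We obtain exactness and polynomial size together. Their collapse is one ingredient, and Section 3 proves the uniform version that we need using their ideas. The new step combines it with resource states whose counting range can be *squared* at constant additional $T$-depth.

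Takahashi and Tani [7] count exactly in constant depth with fan-out, but use rotation angles that depend on $n$. Kim [8] approximates Toffoli gates and adders in constant $T$-depth with a supplied catalyst, and asks for exact versions. Ours are exact and need no supplied catalyst.

## 2 Motivating Example: A Balance Test

### 2.1 Basic Notations and Concepts

*Circuits.* Let $\omega=e^{i\pi/4}$. A circuit uses $H,S,\mathit{CNOT}$ and $T$. Its size is its number of gates plus its number of qubits. A *$T$ layer* applies $T$ to a set of qubits. A circuit has *$T$-depth* at most $t$ if it consists of $t$ such layers with arbitrary Clifford circuits before, between and after them.

A circuit $V$ *implements* $U$ if
$$V(|\psi\rangle|0\rangle)=U|\psi\rangle\otimes|\gamma\rangle$$
for all $\psi$ and some fixed unit vector $\gamma$. The implementation is *clean* if $|\gamma\rangle=|0\rangle$. Similarly, $V$ *prepares* $\phi$ if $V|0\rangle=|\phi\rangle|\gamma\rangle$. Implementations compose when each has its own ancillas.

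*Phase layers.* A *phase layer of degree $k$* is a map $|z\rangle\mapsto\omega^{p(z)}|z\rangle$, where $p$ is a multilinear polynomial over $\mathbb Z_8$ of degree at most $k$. Applying it to $|+\cdots+\rangle$ gives a *phase state* of degree $k$.

*Controlled Paulis.* For disjoint registers $r,u$ and a map $L:\mathbb F_2^{|u|}\to\mathbb F_2^{|r|}$, the operator $Z_r^{L(u)}$ applies $Z^{L(u)}$ to $r$, controlled on the basis value of $u$. We define $X_r^{L(u)}$ likewise. The degree of $L$ is the largest $\mathbb F_2$-degree of a coordinate. *Quadratic* means degree at most two.

Write $y_J=\bigoplus_{i\in J}y_i$. Expanding $y_J=\frac12\bigl(1-\prod_{i\in J}(1-2y_i)\bigr)$ gives the integer identity
$$\sum_{\emptyset\ne J\subseteq[j]}(-1)^{|J|-1}y_J=2^{j-1}y_1\cdots y_j. \tag{1}$$

**Observation 2.1.** The following conversions take polynomial time for fixed degrees.

1. An $\mathbb F_2$-polynomial of degree $\delta$, read as a 0/1 function, agrees modulo 8 with an integer polynomial of degree at most $3\delta$.
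2. A phase layer of degree $k$ has a clean implementation of $T$-depth $O_k(1)$. If it is $(-1)^p$ with $p$ cubic, $T$-depth one suffices.
3. For Pauli operators $P_i$ and bits $b_i$, we have $\prod_iP_i^{b_i}=\omega^{\theta(b)}X^{\xi(b)}Z^{\eta(b)}$, where $\theta$ has degree at most two and $\xi,\eta$ are $\mathbb F_2$-linear.

*Proof.* For item 1, apply the expansion of $y_J$ to the monomials. Products of four or more have coefficients divisible by 8.

For item 2, copy the variables of each monomial to private ancillas. Compute their product, apply a power of $T$, and uncompute. For a cubic sign, use instead Eqn. (1) with $j=3$ and apply $T^{\pm1}$ to the seven parities [9].

For item 3, move all $X$ factors to the left. ∎

**Definition 2.2 (Stabilizer triple).** We consider the following fragment of the logic of [1]:
$$\Bigl\{\Phi\wedge\bigwedge_i(-1)^{b_i}P_i\Bigr\}\quad\mathbf{Prog}\quad\Bigl\{\bigwedge_j(-1)^{b'_j}Q_j\Bigr\}.$$
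Here $\Phi,b_i,b'_j$ are formulas over Boolean variables. Each of the lists $(P_i)$ and $(Q_j)$ consists of commuting Hermitian Pauli operators. The program is a sequence of gates, possibly including monomials of phase layers. Each gate may have a Boolean guard, which models an error. Layers are counted with the guards ignored.

The triple is *valid* if, for every assignment satisfying $\Phi$, the program maps the joint $+1$-eigenspace of the signed $P_i$ into that of the signed $Q_j$. It is *concrete* if it has no variables.

*Exact counting.* The class $\mathsf{C_=P}$ consists of the problems that many-one reduce in polynomial time to deciding whether a Boolean circuit accepts exactly half of its inputs.

### 2.2 The balance test

Let $\varphi$ be a NAND circuit. Give every wire a variable $v$, and every gate $g$, with input wires $g',g''$, an extra variable $\mu_g$. A standard reduction uses the cubic polynomial
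$$p=v_{\rm out}+\sum_g\mu_g(v_g+1+v_{g'}v_{g''}).$$
Summing over the $\mu_g$ forces all gate values to be correct. Thus $\sum_z(-1)^{p(z)}$ vanishes exactly when $\varphi$ is balanced.

For $0\le w\le n$, define the *weight gate*
$$\mathrm{EQ}_{n,w}:|x\rangle|b\rangle\mapsto|x\rangle\,\bigl|b\oplus[\,|x|=w\,]\bigr\rangle .$$
The case $w=n$ is the $n$-controlled Toffoli gate.

Let $n$ be the number of variables of $p$. The program $\mathbf{Test}(p)$ applies $H^{\otimes n}$, then $(-1)^p$, then $H^{\otimes n}$, and finally $\mathrm{EQ}_{n,0}$ onto a flag qubit $f$. Before the last gate, the amplitude of $|0^n\rangle$ is $2^{-n}\sum_z(-1)^{p(z)}$. Therefore
$$\{Z_1\wedge\cdots\wedge Z_n\wedge Z_f\}\ \mathbf{Test}(p)\ \{Z_f\}\ \text{ is valid}\iff\varphi\text{ is balanced}. \tag{2}$$
Everything except the weight gate has $T$-depth one. The next two sections construct that gate.

## 3 A Normal Form for Bounded T-Depth

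This section gives a uniform version of the collapse in [6]. The first lemma exchanges a phase layer for a phase that is linear in the same register, at the price of a Pauli correction.

**Lemma 3.1 (Linearization).** For every $k$ there is a constant $\kappa(k)$ with the following property. Given a phase layer $D$ of degree $k$ on a register $r$, one can compute in polynomial time a phase state $g$ of degree $\kappa(k)$ on a new register $u$, and quadratic maps $L,L'$, such that
$$H_uZ_r^{L(u)}(\chi\otimes g)=Z_r^{L'(u)}(D\chi\otimes g')$$
for all $\chi$ and a fixed unit vector $g'$. Here $H_u$ applies $H$ to every qubit of $u$.

The degrees of $L$ and $L'$ do not depend on $k$. This allows us to keep all degrees in the following form bounded. Put $K=\max(3,\kappa(48))$.

**Definition 3.2 (Normal form).** A unitary $U$ on a register $y$ has a *normal form of type $(\delta,\delta')$* if, for all $\psi$,
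$$C_1DC_0(\psi\otimes g)=X_y^{\alpha(a)}Z_y^{\beta(a)}(U\psi\otimes\gamma). \tag{3}$$
Here $a$ is an ancilla register, $g$ is a phase state of degree $K$, and $\gamma$ is a fixed unit vector. The circuits $C_0,C_1$ are Clifford, and $D$ is a phase layer of degree three. The maps $\alpha,\beta$ have degrees at most $\delta,\delta'$. The description of the form omits $\gamma$.

**Lemma 3.3 (Absorbing a layer).** Let $1\le\delta,\delta'\le16$, and let $E$ be a possibly empty $T$ layer. From a normal form of $U$ of type $(\delta,\delta')$, one can compute in polynomial time a normal form of $EU$ of type $(2\delta,4)$.

Both lemmas are proved in Appendix A.

**Proposition 3.4 (Collapse, cf. [6]).** There are absolute constants $t_0,c_0$ such that, for every fixed $j$, a circuit of size $s\ge2$ and $T$-depth at most $2^jt_0$ has an implementation of $T$-depth at most $t_0$ and size at most $s^{c_0^j}$. It can be computed in polynomial time.

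*Proof.* We first build a normal form of type $(8,8)$, starting from the identity.

A Clifford gate on $y$ is appended to $C_1$. This replaces $\alpha,\beta$ by linear combinations of their coordinates and contributes an ancilla phase, which is absorbed into $\gamma$. In particular, $H_y$ exchanges $\alpha$ and $\beta$.

To append a $T$ layer $E$, write it as $H_yIH_yE$ and use Lemma 3.3 for both $E$ and $I$. The types are
$$(8,8)\xrightarrow{E}(16,4)\xrightarrow{H_y}(4,16)\xrightarrow{I}(8,4)\xrightarrow{H_y}(4,8).$$
Thus every circuit of fixed $T$-depth has a normal form of type $(8,8)$, computable in polynomial time.

We implement it by preparing $g$, applying $C_1DC_0$, and undoing the two controlled Paulis in Eqn. (3). Apart from Clifford gates, this takes four phase layers, of degrees $K,3,9,9$. By Observation 2.1, the $T$-depth is at most an absolute constant $t_0\ge1$.

Choose $c_0$ so that, on inputs of $T$-depth $2t_0$, this construction has size at most $s^{c_0-1}$. Now cut a circuit of $T$-depth $2^jt_0$ into at most $\min(2^{j-1},s)$ pieces of $T$-depth at most $2t_0$, and replace each piece. The $T$-depth bound halves, and the size is at most $s^{c_0}$. Repeating this $j$ times proves the claim. ∎

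## 4 Exact Counting in Constant T-Depth

**Theorem 4.1 (Exact counting).** Fix $d$. Consider a circuit with $d$ layers, each consisting of $T$ gates and weight gates on disjoint qubits, with arbitrary Clifford circuits around the layers. One can construct in polynomial time a Clifford+$T$ implementation of $T$-depth at most $t_0$.

In Proposition 3.4, the exponent of the size grows only *polynomially* with the $T$-depth. We will build resource states for which the exponent of the counting range grows *exponentially* with the $T$-depth. Alternating the two constructions keeps the size polynomial.

### 4.1 A resource state for counting

Let $N=2^\ell\ge4$. For $a\in\mathbb Z_N$, let $|e_a\rangle$ be the $N$-qubit basis state whose only 1 is in position $a$. Define $\epsilon:\mathbb Z_N\to\{\pm1\}$ to be $+1$ exactly on $\{0,\ldots,N/2-1\}$. Put
$$\Gamma_N=N^{-N/2}\sum_{a\in\mathbb Z_N^N}\epsilon(a_1+\cdots+a_N)\,|e_{a_1}\rangle\cdots|e_{a_N}\rangle .$$
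Since $\epsilon(s+N/2)=-\epsilon(s)$, the Fourier expansion of $\epsilon$ involves only primitive $N$th roots of unity $\zeta$. Hence
$$\Gamma_N\in\operatorname{span}\{\phi_\zeta^{\otimes N}:\zeta\text{ primitive}\},\qquad \phi_\zeta=N^{-1/2}\sum_a\zeta^{-a}|e_a\rangle . \tag{4}$$

**Lemma 4.2.** Let $n<N/2$. Given $\ell$ copies of $\Gamma_N$, the gate $\mathrm{EQ}_{n,w}$ can be applied in $T$-depth $O(1)$ and size $N^{O(1)}$. The copies and all ancillas are returned unchanged.

*Proof.* We run the OR circuit of [7, 10] and check that it works for every choice of primitive roots. By Eqn. (4) and linearity, we may assume that copy $j$ is $\phi_{\zeta_j}^{\otimes N}$.

A cyclic shift by $c$ multiplies $\phi_\zeta$ by $\zeta^c$. Given at most $N$ qubits $z_i$ and constants $c_i$, shift block $i$ of copy $j$ by $c_i$, controlled on $z_i$. This applies the phase
$$\zeta_j^{\sum_ic_iz_i}. \tag{5}$$
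A shift is the product of the reflections $a\mapsto-a$ and $a\mapsto c-a$. After copying the controls with CNOTs, Eqn. (5) therefore takes two layers of disjoint controlled swaps. Its $T$-depth is constant.

Fix a basis input $x$, and put $v=|x|-w$, so that $|v|<N/2$. Do the following in parallel for $j=1,\ldots,\ell-1$:

1. Prepare a qubit $k_j$ in $|+\rangle$ and compute the products $k_jx_i$.
2. Apply $\zeta_j^{2^jk_jv}$, which is a phase of the form (5) on $n+1$ qubits.
3. Erase the products and apply $H$ to $k_j$.

If $v=0$, every $k_j$ ends in $|0\rangle$. Otherwise $v$ is an odd multiple of $2^h$ for some $h\le\ell-2$. For $j=\ell-1-h$ we have $\zeta_j^{2^jv}=-1$, so this $k_j$ ends in $|1\rangle$.

Now flip the target if all $k_j$ are zero. Up to $X$ and $H$ gates, this is the phase $(-1)^{y_1\cdots y_\ell}$ on $\ell$ qubits. By Eqn. (1), it equals
$$\zeta_\ell^{\sum_J(-1)^{|J|-1}y_J},$$
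which has the form (5) on $N-1$ parities. These are computed and erased by CNOTs.

The target is flipped exactly when $v=0$, and the state of the $k_j$ is unchanged. Reversing steps 1–3 clears them. ∎

### 4.2 Squaring the range

**Lemma 4.3.** There are absolute constants $t_1,c_1$ and a power of two $N_0$ with the following property. Suppose $N\ge N_0$ is a power of two, and $\Gamma_N$ is prepared in $T$-depth $t$ and size $s$. Then $\Gamma_{N^2}$ can be prepared in $T$-depth $t+t_1$ and size at most $N^{c_1}s$. The construction takes time polynomial in $N$ and $s$.

*Proof.* Call a circuit *admissible* if it has size $N^{O(1)}$ and consists of Clifford circuits and $O(1)$ layers of disjoint weight gates, each with fewer than $N/2$ inputs. Inputs are shared by copying, and work bits are erased by reversing their computation.

*Step I: Symmetric functions.* A symmetric Boolean function is an XOR of weight tests. It therefore has an admissible circuit if it has fewer than $N/2$ inputs. We extend this to $N^6$ inputs.

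Put $m=\lfloor\sqrt N/2\rfloor$. For every modulus $2\le q\le m$, compute $|x|\bmod q$ with an $m$-ary tree, which has constant depth. Store each intermediate residue in unary, using $m$ bits. Every bit at a node is a symmetric function of at most $m^2<N/2$ bits at its children.

The number $\operatorname{lcm}(2,\ldots,m)$ grows exponentially in $m$, so it exceeds $N^6$ when $N_0$ is large. Hence $|x|=w$ exactly when all these residues agree with those of $w$. Each comparison is a small weight test, and so is their conjunction. Taking an XOR over $w$ gives any symmetric function.

*Step II: The larger resource.* Put $M=N^2$. Hadamard gates create a uniform superposition of $a_1,\ldots,a_M\in\mathbb Z_M$ in binary. Each bit of $e_{a_i}$ is a conjunction of $\log_2M$ literals. After computing these bits, erase the binary digits, which are parities of them.

The integer $\sum_ia_i$ is the weight of the string that repeats bit $a$ of every block $a$ times. This string has length at most $M^3=N^6$. By Step I, an admissible circuit applies the sign $\epsilon(\sum_ia_i)$ for modulus $M$. The result is $\Gamma_M$.

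*Step III: Removing the weight gates.* Replace each weight gate using Lemma 4.2, with its own copies of $\Gamma_N$. There are $N^{O(1)}$ copies in total, and all are prepared in parallel at the start. The remaining $T$-depth is an absolute constant. ∎

### 4.3 Bootstrapping

*Proof of Theorem 4.1.* Choose $j_0$ with $t_0+t_1\le2^{j_0}t_0$. Then fix $j$ so large that
$$\rho:=2^{2^j}\ \ge\ 2B,\qquad\text{where }B:=c_0^{\,j+j_0}.$$
Define $N_{i+1}=N_i^\rho$, starting from the constant $N_0$.

The fixed state $\Gamma_{N_0}$ can be prepared with Clifford and Toffoli gates. By Proposition 3.4, it has a preparation of $T$-depth $t_0$. Choose a constant $\nu\ge2c_1B$ such that this preparation has size at most $N_0^\nu$.

We claim that every $\Gamma_{N_i}$ has a preparation of $T$-depth $t_0$ and size at most $N_i^\nu$. Assume this for $N=N_i$, and put $M=N^\rho$. Applying Lemma 4.3 exactly $2^j$ times prepares $\Gamma_M$ in $T$-depth at most
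$$t_0+2^jt_1\le2^{j+j_0}t_0$$
and size at most
$$N^\nu N^{c_1(1+2+4+\cdots+\rho/2)}\le N^\nu M^{c_1}.$$
Proposition 3.4 restores $T$-depth $t_0$, with size at most
$$(N^\nu M^{c_1})^B=M^{\nu B/\rho+c_1B}\le M^\nu .$$
This proves the claim. Each stage takes time polynomial in $M$.

Given a circuit whose weight gates have at most $n$ inputs, take the first $N_i>2n$. Then $N_i\le\max(N_0,(2n)^\rho)$. Prepare all required copies of $\Gamma_{N_i}$ in parallel, and apply Lemma 4.2 to every weight gate. The result has polynomial size and $T$-depth $t_0+O(d)$. A final use of Proposition 3.4 completes the proof. ∎

**Corollary 4.4.** The $n$-controlled Toffoli gate has a clean, exact, polynomial-size implementation of $T$-depth at most $2t_0$. So does $|x,b\rangle\mapsto|x,b\oplus F(x)\rangle$ for every function family $F\in\mathsf{TC}^0$, including integer addition and multiplication.

*Proof.* A majority gate is an XOR of weight tests. Evaluate the classical circuit into fresh qubits, and implement this evaluation by Theorem 4.1. Copy the output and reverse the implementation. ∎

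**Corollary 4.5.** For $0<\varepsilon\le1/4$, every single-qubit unitary can be $\varepsilon$-approximated, up to a global phase and using clean ancillas, in $T$-depth $O(1)$ and size $\operatorname{polylog}(1/\varepsilon)$.

*Proof.* Vasconcelos [11, Theorem 1] gives such an approximation in constant depth on $\operatorname{polylog}(1/\varepsilon)$ qubits, using $H$, $T$, CNOT, fan-out and generalized Toffoli gates. Fan-out is Clifford. Replace the Toffoli gates using Corollary 4.4. ∎

## 5 The Complexity of Verification Conditions

### 5.1 Hardness

**Theorem 5.1.** Validity of stabilizer triples is in $\mathsf{C_=P}$. There is an absolute constant $k_0$ such that it is $\mathsf{C_=P}$-hard for concrete triples $\{\bigwedge_iZ_i\}\,\mathbf{Prog}\,\{Z_f\}$ under either of the following restrictions:

1. The program has $T$-depth at most $t_0$.
2. Its only non-Clifford layers are one phase layer of degree $k_0$ and, later, one $T$ layer.

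The second case uses a variant of the normal form, proved in Appendix A.3.

**Lemma 5.2.** For every $d$ there is a constant $k(d)$ with the following property. From a circuit $V$ of $T$-depth $d$, one can compute in polynomial time a phase state $g$ of degree $k(d)$, a Clifford circuit $C$ and quadratic maps $\alpha,\beta$ such that, for some unit vector $\gamma$,
$$Cg=X_y^{\alpha(a)}Z_y^{\beta(a)}(V|0\rangle\otimes\gamma).$$

*Proof of Theorem 5.1.* For membership, choose a random assignment and a random basis state. Test $\Phi$ and measure the signed Paulis of the precondition. If all tests succeed, the state is maximally mixed on the precondition subspace. Run the program and measure the postcondition. A violation has positive probability exactly when the triple is invalid. Invalidity is therefore in $\mathsf{NQP}$, which equals $\mathsf{coC_=P}$ for algebraic amplitudes [12].

For case 1, apply Observation 2.1 and Theorem 4.1 to $\mathbf{Test}(p)$, obtaining a circuit $V$. Add $Z$ on every ancilla to the precondition. Eqn. (2) gives the reduction.

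For case 2, apply Lemma 5.2 to $V$ and set $k_0=k(t_0)$. The new program prepares $g$, applies $C$, and applies
$$X_f^{\alpha_f(a)}=H_f(-1)^{y_f\alpha_f(a)}H_f .$$
The last sign is cubic, so it takes one $T$ layer. All remaining controlled Paulis commute with $Z_f$. Thus measuring $Z_f$ has the same distribution as in $V|0\rangle$. ∎

**Corollary 5.3.** Under either restriction, validity lies outside the polynomial hierarchy unless that hierarchy collapses. In particular, a polynomial-time verifier with access to a SAT solver cannot then be both sound and complete.

*Proof.* Guessing and checking a count gives $\mathsf{PP}\subseteq\mathsf{NP}^{\mathsf{C_=P}}$. Toda's theorem [13] gives $\mathsf{PH}\subseteq\mathsf P^{\mathsf{PP}}$. ∎

### 5.2 Cases that reduce to SAT

**Theorem 5.4.** Validity of stabilizer triples is coNP-complete for programs of $T$-depth at most two. It is also coNP-complete for programs with one phase layer of fixed degree, and in P for concrete triples of the latter kind.

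The proof is in Appendix B. For two $T$ layers, it reduces validity to equations $WR=R$, where $W$ is a Clifford involution and $R$ is a state of $T$-depth one. Such an equation can fail in two ways.

- *The vectors $WR$ and $R$ are not proportional.* One Pauli expectation detects this.
- *The vectors satisfy $WR=-R$.* All Pauli expectations agree. We use Sylow's theorems to find a stabilizer basis in which the sign can be checked.

**Measurements.** Theorem 5.4 also covers Pauli measurements whose outcomes are used only through parities that guard Pauli corrections. Deferring these measurements adds only Clifford gates. Arbitrary decoders are different. A classical guard could perform the weight test in $\mathbf{Test}(p)$, making one $T$ layer hard already.

## 6 Related Work

*Verification with few non-Clifford layers.* Tanaka [4] proved that exact non-identity checking is NQP-complete. Nevin [14] proved NP-hardness at logarithmic $T$-depth and gave a polynomial-time algorithm at $T$-depth two. That problem concerns all input states, whereas a stabilizer precondition may fix some qubits. Zhang and Zhang [5] compute Pauli expectations at $T$-depth one, and Appendix B uses their method. It also uses the orbit description of monomial stabilizer states [15].

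*Shallow circuits.* Splitting monomials with a catalyst and commuting linear phases backwards are ideas from [6]. A collapse to two layers of local non-Clifford circuits, related to Lemma 5.2, appears in [16]. Lemma 4.2 draws on modular counting with cat states [17], catalytic embeddings [18] and phase kickback from Clifford operators [8].

*Bootstrapping.* Step I of Lemma 4.3 is a self-reduction in the style of [19]. The iteration in Section 4.3 resembles the bootstrapping of hitting sets in algebraic complexity [20].

## 7 Discussion and Future Works

We have shown that constant $T$-depth supports exact counting at polynomial size. As a result, bounding the number of $T$ layers by an arbitrary constant does not lower the worst-case complexity of exact verification, although two layers admit a complete reduction to SAT.

The constants and polynomial exponents are very large, and we have not implemented the constructions. The hard instances are not error correction protocols, so methods that exploit code structure may avoid them. Three questions remain open.

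1. *Locating the threshold for $T$ layers.* We do not know the complexity at $T$-depth three.
2. *Deciding concrete triples at $T$-depth two.* We prove membership in coNP, but neither hardness nor a polynomial-time algorithm.
3. *Removing clean ancillas.* Our reduction uses them, and so does not settle the ancilla-free identity problem of [14] at constant $T$-depth.

## References

[1] Q. Huang, L. Zhou, W. Fang, M. Zhao, M. Ying. Efficient formal verification of quantum error correcting programs. *PACMPL* 9 (PLDI), 2025.

[2] A. Sundaram et al. Hoare meets Heisenberg: A lightweight logic for quantum programs. arXiv:2101.08939.

[3] A. Wu et al. QECV: Quantum error correction verification. arXiv:2111.13728.

[4] Y. Tanaka. Exact non-identity check is NQP-complete. *Int. J. Quantum Inf.* 8, 2010.

[5] Y. Zhang, Y. Zhang. Classical simulability of quantum circuits with shallow magic depth. arXiv:2409.13809.

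[6] M. Folkertsma, F. Speelman. Shallow quantum circuits are deeper than you think. arXiv:2612.02413.

[7] Y. Takahashi, S. Tani. Collapse of the hierarchy of constant-depth exact quantum circuits. *Comput. Complexity* 25, 2016.

[8] I. H. Kim. Catalytic $z$-rotations in constant $T$-depth. arXiv:2506.15147.

[9] P. Selinger. Quantum circuits of $T$-depth one. *Phys. Rev. A* 87, 2013.

[10] P. Høyer, R. Špalek. Quantum fan-out is powerful. *Theory of Computing* 1, 2005.

[11] F. Vasconcelos. Depth-optimal quantum compilation. arXiv:2609.34659.

[12] S. Fenner, F. Green, S. Homer, R. Pruim. Determining acceptance possibility for a quantum computation is hard for the polynomial hierarchy. *Proc. R. Soc. A* 455, 1999.

[13] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.* 20, 1991.

[14] J. Nevin. Exact non-identity check and gate-teleportation-based indistinguishability obfuscation are NP-hard for low-$T$-depth quantum circuits. arXiv:2511.17856.

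[15] M. Van den Nest. A monomial matrix formalism to describe quantum many-body states. *New J. Phys.* 13, 2011.

[16] The magic hierarchy collapses. arXiv:2612.47533.

[17] F. Green, S. Homer, C. Moore, C. Pollett. Counting, fanout, and the complexity of quantum ACC. arXiv:quant-ph/0106017.

[18] M. Amy et al. Catalytic embeddings of quantum circuits. arXiv:2305.07720.

[19] E. Allender, M. Koucký. Amplifying lower bounds by means of self-reducibility. *J. ACM* 57, 2010.

[20] M. Kumar, R. Saptharishi, A. Tengse. Near-optimal bootstrapping of hitting sets for algebraic circuits. *SODA*, 2019.

[21] J. Dehaene, B. De Moor. Clifford group, stabilizer states, and linear and quadratic operations over GF(2). *Phys. Rev. A* 68, 2003.

[22] P. Selinger. Generators and relations for $n$-qubit Clifford operators. *Log. Methods Comput. Sci.* 11, 2015.

[23] S. Bravyi et al. Simulation of quantum circuits by low-rank stabilizer decompositions. *Quantum* 3, 2019.

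[24] S. Aaronson, D. Gottesman. Improved simulation of stabilizer circuits. *Phys. Rev. A* 70, 2004.

[25] L. Babai, E. Szemerédi. On the complexity of matrix group problems I. *FOCS*, 1984.

## A Proofs of the Normal Forms

### A.1 Proof of Lemma 3.1

It suffices to treat one monomial. For several monomials, tensor their resource states and add their maps $L$ and $L'$. A constant phase can be absorbed into $g'$.

Consider $D|r\rangle=\omega^{cr_1\cdots r_j}|r\rangle$ with $1\le j\le k$, and put $N=2^{j+2}$. The elements of $\mathbb F_2[x]/(x^{N/2+1})$ with constant term 1 form a multiplicative group. Identify it with $\mathbb F_2^{N/2}$ using the other coefficients.

Since $(1+x)^{N/2}=1+x^{N/2}\ne1$ and $(1+x)^N=1$, multiplication by $1+x$ is an affine bijection $\sigma$ whose orbits all have length $N$. Choose a function $\operatorname{ind}:\mathbb F_2^{N/2}\to\mathbb Z_N$ with $\operatorname{ind}(\sigma t)=\operatorname{ind}(t)+1$.

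For each nonempty $J\subseteq[j]$, introduce registers $s_J,t_J\in\mathbb F_2^{N/2}$. Let $u=(s,t)$. Put $\sigma_J=\sigma$ for odd $|J|$, and $\sigma_J=\sigma^{-1}$ otherwise. With $r_J=\bigoplus_{i\in J}r_i$, define
$$\pi_r(t)_J=\sigma_J^{r_J}t_J,\qquad h(t)=c\left\lfloor\frac8N\Bigl(\sum_J\operatorname{ind}(t_J)\bmod N\Bigr)\right\rfloor .$$
By Eqn. (1), applying $\pi_r$ increases the sum by $(N/8)r_1\cdots r_j$ modulo $N$. Therefore
$$h(\pi_rt)\equiv h(t)+cr_1\cdots r_j\pmod8. \tag{6}$$

Over $\mathbb F_2$, we have $\pi_r(t)_J=t_J+r_J(\sigma_Jt_J+t_J)$. The analogous formula holds for $\pi_r^{-1}$. Since $\sigma_J^{\pm1}$ is affine and $r_J$ is linear in $r$, there are quadratic maps $L,L'$ satisfying
$$s\cdot\pi_r(t)=s\cdot t+r\cdot L(s,t),\qquad t\cdot\pi_r^{-1}(s)=s\cdot t+r\cdot L'(s,t).$$

Let $m$ be the number of bits in $s$. Give $g$ the amplitudes $2^{-m}\omega^{-h(t)}(-1)^{s\cdot t}$. Every function from bits to $\mathbb Z_8$ is a multilinear polynomial, so $g$ is a phase state of degree at most $2m$. Take $\kappa(k)$ to be the largest such bound for $j\le k$.

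Fix a basis value of $r$. After $Z_r^{L(u)}$ and $H_u$, the amplitude of $(\hat s,\hat t)$ is
$$2^{-2m}\sum_{s,t}\omega^{-h(t)}(-1)^{s\cdot(\pi_rt+\hat s)+t\cdot\hat t}
=2^{-m}\omega^{-h(\pi_r^{-1}\hat s)}(-1)^{\hat t\cdot\pi_r^{-1}\hat s}.$$
By Eqn. (6), this equals
$$\omega^{cr_1\cdots r_j}\,(-1)^{r\cdot L'(\hat s,\hat t)}\,\Bigl[2^{-m}\omega^{-h(\hat s)}(-1)^{\hat s\cdot\hat t}\Bigr].$$
The bracket defines a unit vector $g'$ independent of $r$. ∎

### A.2 Proof of Lemma 3.3

Start from Eqn. (3), and write $r=(y,a)$. Reordering controlled Paulis on $y$ produces phases that depend only on ancillas. We absorb these into the fixed ancilla vector.

*Step I: Linearize the new layer.* The operator
$$D_1=X_y^{\alpha(a)}EZ_y^{\beta(a)}X_y^{\alpha(a)}$$
is a phase layer of degree at most 48, by Observation 2.1(1). It satisfies $D_1X_y^\alpha Z_y^\beta=X_y^\alpha E$.

Apply Lemma 3.1 to $D_1$, obtaining $u,g_1,L,L'$. If $\chi$ denotes the vector in Eqn. (3), then
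$$H_uZ_r^{L(u)}(\chi\otimes g_1)=X_y^{\alpha(a)}Z_y^{L'_y(u)}(EU\psi\otimes\gamma_1), \tag{7}$$
where $L'_y$ consists of the coordinates of $L'$ belonging to $y$.

*Step II: Merge the two phase layers.* Put $\mathcal P=C_1^\dagger Z_r^{L(u)}C_1$. By Observation 2.1(3), this is a Pauli operator controlled by $u$, whose $X$ part $\xi(u)$ is quadratic. Consequently $D'=\mathcal PD\mathcal P^\dagger$ is obtained from $D$ by substituting $r+\xi(u)$ for $r$. It is a phase layer of degree at most 18.

Add a register $w$ of the same length as $r$, in state $|+\cdots+\rangle$. Put $\Omega=Z_w^{L(u)}$, and let $A$ be the CNOT circuit $|r,w\rangle\mapsto|r,w+r\rangle$. Checking basis states gives
$$\Omega A\Omega=Z_r^{L(u)}A.$$
Moreover, $A$ acts trivially when $w$ is in its initial state, and $\Omega$ commutes with $C_0$ and $C_1$. Define
$$C'_0=C_1^\dagger AC_1C_0,\qquad D_2=D'\Omega,\qquad C'_1=H_uC_1,\qquad g_2=g\otimes\Omega(g_1\otimes|+\cdots+\rangle).$$
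Then
$$\begin{aligned}
C'_1D_2C'_0(\psi\otimes g_2)
&=\bigl[H_uC_1D'\mathcal PC_0(\psi\otimes g\otimes g_1)\bigr]\otimes|+\cdots+\rangle\\
&=\bigl[H_uZ_r^{L(u)}(\chi\otimes g_1)\bigr]\otimes|+\cdots+\rangle .
\end{aligned}\tag{8}$$
The phase state $g_2$ has degree at most $K$, and $D_2$ has degree at most 18.

*Step III: Restore degree three.* Apply Lemma 3.1, with $k=48$, to $D_2$ on $r'=(y,a,u,w)$. It supplies a register $v$, a phase state $g_3$ and quadratic maps $\tilde L,\tilde L'$. The new form is
$$(C'_1H_v)\,Z_{r'}^{\tilde L(v)}\,C'_0\,(\psi\otimes g_2\otimes g_3).$$
Its middle layer is cubic, and its resource has degree at most $K$. By Eqns. (7) and (8), it equals
$$\mathcal Q\,X_y^{\alpha(a)}Z_y^{L'_y(u)}(EU\psi\otimes\gamma_2),\qquad \mathcal Q=C'_1Z_{r'}^{\tilde L'(v)}C_1'^\dagger .$$

Up to a phase depending on $v$, we have $\mathcal Q=X_{r'}^{\xi'(v)}Z_{r'}^{\eta'(v)}$, with $\xi',\eta'$ quadratic. Move its ancilla part to the right and absorb it into $\gamma_2$. This shifts the arguments of $\alpha$ and $L'_y$. The remaining correction has exponents
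$$\alpha(a+\xi'_a(v))+\xi'_y(v)\qquad\text{and}\qquad L'_y(u+\xi'_u(v))+\eta'_y(v).$$
Their degrees are at most $2\delta$ and 4.

Every step conjugates Paulis by Clifford circuits or expands polynomials of bounded degree. The construction therefore takes polynomial time. ∎

### A.3 Proof of Lemma 5.2

For the empty circuit, take $g=|+\cdots+\rangle$, $C=H_y$ and $\alpha=\beta=0$. Clifford gates are appended as in Proposition 3.4, which keeps $\alpha,\beta$ quadratic.

To append a $T$ layer, use Eqn. (7) with $\chi=Cg$. The new correction maps, $\alpha$ and $L'_y$, are again quadratic. The left side is
$$(H_uC)\,\mathcal P(g\otimes g_1),\qquad\mathcal P=C^\dagger Z_r^{L(u)}C.$$
By Observation 2.1,
$$\mathcal P=\omega^{\theta(u)}X_r^{\xi(u)}Z_r^{\eta(u)},$$
where $\xi,\eta$ are quadratic and $\theta$ has degree at most 12. The amplitude of $\mathcal P(g\otimes g_1)$ at $(r,u)$ is
$$\omega^{\theta(u)}(-1)^{\eta(u)\cdot(r+\xi(u))}\,g(r+\xi(u))\,g_1(u).$$
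This is a phase state whose degree is bounded in terms of the degree of $g$. After $d$ steps, the degree depends only on $d$. The running time is polynomial for fixed $d$. ∎

## B Proof of Theorem 5.4

The triple $\{\Phi\wedge Z\}\,\mathbf{skip}\,\{-Z\}$ is valid exactly when $\Phi$ is unsatisfiable. This proves coNP-hardness in both cases.

To certify invalidity, guess an assignment satisfying $\Phi$ and one signed postcondition operator $Q$. Use Gaussian elimination to check that the precondition subspace is nonzero. By entangling its logical qubits with reference qubits, construct a stabilizer state $C_s|0\rangle$ whose reduced state has exactly this subspace as support.

Let $U$ be the circuit under the chosen assignment. The condition imposed by $Q$ holds exactly when
$$QUC_s|0\rangle=UC_s|0\rangle. \tag{9}$$
From now on, $n$ includes the reference qubits.

### B.1 One phase layer

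Write $U=C_1DC_0$. By [21] and Observation 2.1, we can compute an expression
$$DC_0C_s|0\rangle\ \propto\ \sum_x\omega^{p(x)}|Ax+b\rangle,$$
where $A$ is injective over $\mathbb F_2$ and $p$ has bounded degree.

Let $C_1^\dagger QC_1=\omega^cX^\xi Z^\eta$. Eqn. (9) holds exactly when $\xi=Ax_0$ for some $x_0$ and
$$p(x\oplus x_0)\equiv p(x)+c+4\,\eta\cdot(Ax+b)\pmod8$$
for all $x$. Multilinear representations over $\mathbb Z_8$ are unique, so comparing coefficients decides this in polynomial time. For a concrete triple, perform the test for every $Q$.

### B.2 Two T layers

Let $\mathcal C_n=\langle H,S,\mathit{CNOT}\rangle$, with global phases retained. We use three known facts.

- The scalars of $\mathcal C_n$ are the powers of $\omega$, and $|\mathcal C_n|=2^{n^2+2n+3}\prod_{j=1}^n(4^j-1)$ [22].
- Amplitudes of Clifford circuits are computable exactly, including phase, in polynomial time [23]. Together with synthesis from tableaux [24], this gives polynomial-size descriptions of elements of $\mathcal C_n$, with polynomial-time multiplication, inversion and equality testing.
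- Every element of a finite group $G$ can be obtained from any generating set by a straight-line program of length $O((1+\log|G|)^2)$, using products and inverses [25].

Write $U=C_2E_2C_1E_1C_0$, and put
$$V=C_1E_1C_0C_s,\qquad R=V|0\rangle,\qquad W=E_2^\dagger C_2^\dagger QC_2E_2,\qquad K_i=VZ_iV^\dagger .$$
Since $TXT^\dagger=\omega^{-1}SX$ and $T^\dagger XT=\omega S^\dagger X$, conjugating a Pauli by one $T$ layer gives an explicit element of $\mathcal C_n$. Thus $W$ and the $K_i$ belong to $\mathcal C_n$ and square to the identity. The $K_i$ commute, and their common fixed space is spanned by $R$.

Eqn. (9) says that $WR=R$. We give a certificate for each possible failure.

*Case I: $WR$ is not proportional to $R$.* The two density operators differ, so some Pauli $P$ satisfies
$$\langle R|WPW|R\rangle\ne\langle R|P|R\rangle .$$
This inequality certifies $WR\ne R$. Both $P$ and $WPW$ are Pauli operators. For any Pauli $P'$, the number $\langle R|P'|R\rangle=\langle0|V^\dagger P'V|0\rangle$ is a Clifford amplitude. The inequality is therefore checkable in polynomial time.

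*Case II: $WR=-R$.* Let $\mathcal B\le\mathcal C_n$ be the group of operators
$$|z\rangle\mapsto\omega^c\,i^{\sum_jl_jz_j}(-1)^{\sum_{j<k}q_{jk}z_jz_k}|Az+b\rangle,$$
where $A$ is lower unitriangular over $\mathbb F_2$. Counting the parameters gives
$$|\mathcal B|=8\cdot4^n\cdot2^{n(n-1)}\cdot2^n=2^{n^2+2n+3}.$$
Hence $\mathcal B$ is a Sylow 2-subgroup of $\mathcal C_n$.

Put $G=\langle K_1,\ldots,K_n,W\rangle$. The certificate consists of $F\in\mathcal C_n$, a string $z$, and a straight-line program for an element $h\in G$, such that:

- **(a)** every $FK_iF^\dagger$ lies in $\mathcal B$, with its parameters supplied;
- **(b)** $\langle z|F|R\rangle\ne0$;
- **(c)** $\langle z|FhF^\dagger|z\rangle=-1$.

**Soundness.** If $WR=R$, then every element of $G$ fixes $R$. By (c), $F^\dagger|z\rangle$ is a $-1$-eigenvector of the unitary $h$. It is therefore orthogonal to $R$, contradicting (b).

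**Existence.** Choose a Sylow 2-subgroup $G_2$ of $G$ containing all $K_i$. Since $W$ has order two, $G_2$ contains a $G$-conjugate $W'$ of $W$. Every element of $G$ maps $R$ to $\pm R$, so $W'R=-R$. By Sylow's theorems in $\mathcal C_n$, there is an $F$ with $FG_2F^\dagger\subseteq\mathcal B$. This gives (a).

Choose $z$ in the support of $FR$, giving (b). Write $K^x=\prod_iK_i^{x_i}$. The operators $FK^xF^\dagger$ permute basis strings up to phases. The restriction of $FR$ to any orbit is fixed by all of them. Their common fixed space is one-dimensional, so the support of $FR$ is a single orbit.

The operator $FW'F^\dagger$ also permutes basis strings and preserves this support. Hence there is an $x$ such that, for $h=K^xW'$, the vector $|z\rangle$ is an eigenvector of $FhF^\dagger$. It is not orthogonal to the $-1$-eigenvector $FR$, so its eigenvalue is $-1$. This gives (c). The straight-line program has polynomial length by [25].

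**Checking.** Conditions (a) and (c) are Clifford computations. For (b), use
$$|\langle z|F|R\rangle|^2=2^{-n}\sum_{x\in\mathbb F_2^n}\langle z|FK^xF^\dagger|z\rangle .$$
The nonzero terms are indexed by the subgroup $\mathcal Z$ of those $x$ whose action fixes the string $z$. They form a character of $\mathcal Z$. The sum is thus nonzero exactly when this character is 1 on a basis of $\mathcal Z$.

To find such a basis, let $\mathcal Z_i$ be the subgroup whose action preserves the first $i$ coordinates of $z$. Because the affine maps are lower unitriangular, the change in coordinate $i$ is a homomorphism $\mathcal Z_{i-1}\to\mathbb F_2$ with kernel $\mathcal Z_i$. Starting from $\mathcal Z_0=\mathbb F_2^n$, we obtain $\mathcal Z_n=\mathcal Z$ by $n$ rounds of linear algebra.

Since $W^2=I$, the two cases cover every failure of $WR=R$. Invalidity is therefore in NP. ∎
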